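# Isotone Solutions of the Parametric Linear Complementarity Problem and Polytopes without Antiprisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem $w=Mz+q+\alpha p$, $w\ge0$, $z\ge0$, $w^Tz=0$, $\alpha\ge0$, where $q>0$, $M$ has rank $r$, and $p$ lies in the range of $M$. Assume that $M$ is symmetric positive semidefinite, or that all these problems are uniquely solvable. We show that if an isotone complementary map exists for every such $p$, then the number of pairwise adjacent facets of the yield polyhedron is bounded in terms of $r$. Consequently, every combinatorial type of $r$-polytope is compatible with isotonicity iff $r\le3$. The proof rests on a rank theorem for matrices satisfying a nonsymmetric triangle inequality. The same theorem shows that, in each dimension $r\ge4$, no neighborly polytope with sufficiently many vertices has an antiprism. Thus Lindström's question on interval lattices has a negative answer even for simplicial and for simple polytopes.

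**Keywords.** Parametric linear complementarity problem; isotone complementary maps; neighborly polytopes; antiprisms

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. A *complementary solution* of the LCP$(q,M)$ is a pair $(w;z)$ with

$$w=Mz+q,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{1}$$

Replacing $q$ by $q+\alpha p$, $\alpha\ge0$, gives the parametric problem PLCP$(q+\alpha p,M)$. In Maier's model [13] of an elastoplastic structure, $\alpha$ is the load factor and $z$ lists the plastic multipliers. Plastic flow is irreversible, so Maier asked when $z$ is nondecreasing in $\alpha$.

**Definition 1.1.** (Kaneko [11]) A *complementary map* selects the $z$-part of one complementary solution at each $\alpha\ge0$ where a solution exists. It is *isotone* iff all its coordinates are nondecreasing.

Recall that a P-matrix has positive principal minors.

**Theorem 1.1.** (Cottle [3]) Let $M$ be a P-matrix and $q\ge0$. The complementary map is isotone for every $p$ iff $M_{SS}^{-1}q_S\ge0$ for every nonempty index set $S$.

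**Theorem 1.2.** (Danao [4]) For $q=0$, all complementary maps are isotone for every $p$ iff $M$ is a P-matrix.

Megiddo [14] extended Cottle's criteria to a wider class of matrices. Danao [4,5] asked what becomes possible when $q=0$ is excluded, and observed that the singular matrix $\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$ then gives isotone solutions. We pursue this question for matrices of any rank. Let $R(M)$ denote the range of $M$.

**Definition 1.2.** Let $q>0$. The *yield polyhedron* is
$$W(q,M)=\{w\ge0\mid w-q\in R(M)\}.$$
The pair $(q,M)$ is *admissible* iff at least one of the following holds:

(a) $M$ is symmetric positive semidefinite;

(b) the LCP$(q+p,M)$ has exactly one complementary solution for each $p\in R(M)$.

An admissible pair is *range-isotone* iff the PLCP$(q+\alpha p,M)$ has an isotone complementary map for each $p\in R(M)$.

For a P-matrix, this is the property in Theorem 1.1. The dimension of $W(q,M)$ equals the rank of $M$, and in Danao's example it is a segment. In mechanical terms it is the set of allowable stresses, and its face lattice records which yield modes can be active together. One may therefore ask whether any prescribed face lattice can be made free of local unloading by a suitable choice of $q$ and $M$.

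The question has a counterpart in polytope theory. González-Sanz, Nutz and Riveros Valdevenito [10] related monotone projection paths to the condition that each face contain the foot of the perpendicular from the origin. Polytopes satisfying the strict form of this condition are called perfectly centered [9]. Broadie [1] showed that they have antiprisms; see Pavlík [15] for a recent treatment. Lindström [12] had asked in 1971 whether the intervals of a face lattice always form the face lattice of a polytope. Equivalently, does every polytope have an antiprism?

**Theorem 1.3.** (Dobbins [7]) Some 4-polytope has no antiprism, and hence no perfectly centered realization.

Dobbins uses universality constructions to fix the projective shape of a face, a rigidity that simple and simplicial polytopes lack. As far as we know, no simple or simplicial example has been given.

This paper finds one obstruction common to these problems. The number of pairwise adjacent facets of $W(q,M)$, for a range-isotone pair, is bounded in terms of the rank (Theorem 3.2). The number of pairwise adjacent vertices of a polytope with an antiprism is bounded in terms of the dimension (Theorem 3.3). In every dimension $r\ge4$, therefore, the cyclic polytopes with sufficiently many vertices have no antiprisms, and their duals are not yield polyhedra of range-isotone pairs. For $r\le3$ every polytope type occurs (Theorem 3.4). The general bounds come from Ramsey's theorem and are not explicit. In case (a) we also give an explicit bound.

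## 2. Further Definitions, Notations, and Previous Results

We write $M_j$ and $I_j$ for the $j$th columns of $M$ and of the identity matrix. The *zero set* of $w$ is $\{i\mid w_i=0\}$.

In case (a), write $M=AA^T$, where $A$ is $n\times r$ of rank $r$ with rows $a_i^T$. The map $y\mapsto q-Ay$ identifies $W(q,M)$ with
$$Y=\{y\in\mathbb R^r\mid Ay\le q\}.$$
Each $p\in R(M)$ has the form $-A\ell$. With
$$y=\alpha\ell-A^Tz,\qquad w=q-Ay, \tag{2}$$
the complementarity conditions are the optimality conditions for $y$ to be the point of $Y$ nearest to $\alpha\ell$.

For every admissible pair, the LCP$(q+p,M)$ is solvable for $p\in R(M)$, and its $w$-part is unique and continuous in $p$. In case (a) this follows from (2). In case (b) it holds because the solution is affine in $p$ on each of finitely many closed polyhedra covering $R(M)$.

Two facets of an $r$-dimensional polyhedron are *adjacent* iff they meet in a nonempty face of dimension $r-2$. Two vertices are adjacent iff they span an edge. We call a polytope *neighborly* iff all its vertices are pairwise adjacent. The dual of $P$ is denoted by $P^*$.

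For a nonempty face $F$, the *foot* $y_F$ is the point of the affine hull of $F$ nearest to the origin. A polytope with the origin in its interior is *centered* iff $y_F\in F$ for every nonempty face $F$. It is *perfectly centered* iff each $y_F$ lies in the relative interior of $F$.

An *antiprism* of an $r$-polytope $P$ is an $(r+1)$-polytope $Q$ with the following face structure. The faces other than $Q$ itself are labeled bijectively as $Q[F,G]$, where $F\subseteq G$ are faces of $P$, including $\emptyset$ and $P$, and
$$Q[F,G]\subseteq Q[F',G']\quad\text{iff}\quad F\subseteq F'\subseteq G'\subseteq G. \tag{3}$$
Then $\dim Q[F,G]=r+\dim F-\dim G$. An antiprism of $P$ is also one of $P^*$.

We use three classical results.

**Theorem 2.1.** (Ramsey [16]) Given $k,c,m$, if the $k$-subsets of a sufficiently large finite set are colored with $c$ colors, then some $m$-subset has all its $k$-subsets of one color.

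**Theorem 2.2.** (Koebe–Andreev–Thurston; see [17, Lecture 4]) Every 3-polytope has a realization whose edges are tangent to the unit sphere, with the origin as the barycenter of the points of contact.

**Theorem 2.3.** (See [17, Lecture 0]) For $n>r\ge4$, the cyclic $r$-polytope with $n$ vertices is simplicial and neighborly.

## 3. The Main Results

We begin with the rank theorem.

**Lemma 3.1.** Consider a bounded sequence of square matrices of order $s+2$ and rank at most $s$. If all entries on one side of the diagonal tend to $u$ and all diagonal entries tend to $v$, then $u=v$.

*Proof:* A subsequence converges to a matrix of rank at most $s$. Subtracting $u$ from every entry gives a triangular matrix of rank at most $s+1$, whose diagonal entries all equal $v-u$. □

**Theorem 3.1.** For each $r\ge1$ there is a number $N(r)$ with the following property. Let $D=(d_{ij})$ be a square matrix of rank at most $r$, with zero diagonal and positive off-diagonal entries, such that
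$$\frac{d_{ik}}{d_{ij}}+\frac{d_{jk}}{d_{ji}}\ge1\qquad\text{for all distinct }i,j,k. \tag{4}$$
Then the order of $D$ is at most $N(r)$.

**Remark 3.1.** For symmetric $D$, (4) is the triangle inequality. The columns then form an antipodal set, and the theorem of Danzer and Grünbaum [6] gives the bound $2^r$. The new content is the nonsymmetric case. The first step below, which uses Ramsey's theorem to make ratios behave uniformly, is a familiar device; compare [2].

*Proof of Theorem 3.1:* Suppose that there are such matrices of arbitrarily large order. Put $s=(r+1)^2$ and $m=s+4$. For increasing or decreasing tuples of distinct indices, define
$$b(i,j,k)=\frac{d_{jk}}{d_{ji}},\qquad \theta(i,j,k)=\frac{d_{jk}\,d_{ij}}{d_{ji}\,d_{ik}},$$
$$h(i,j,k)=\Big(\frac{d_{jk}}{d_{ji}}-1\Big)\Big(\frac{d_{kj}}{d_{ki}}-1\Big),\qquad \rho(i,j,k,l)=\frac{d_{ik}\,d_{jl}}{d_{il}\,d_{jk}}.$$

For each positive integer $\nu$, divide the real line into finitely many intervals, on each of which $\arctan$ varies by less than $1/\nu$. Color triples and quadruples by the intervals containing these quantities, in both orders. Two applications of Theorem 2.1 give an $m\times m$ principal submatrix on which both colorings are constant. It still satisfies the hypotheses.

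Let $\nu\to\infty$ along a suitable subsequence; all limits below refer to this sequence of matrices. On increasing tuples, the four quantities have limits $\bar b,\bar\theta,\bar h,\bar\rho\in[-\infty,\infty]$ that do not depend on the tuple. The same is true on decreasing tuples. Reversing the order of the indices replaces $\bar b$ by $1/\bar b$, so we may assume $\bar b\ge1$.

We first show that
$$\bar\rho=1. \tag{5}$$
Since $\rho(1,2,3,5)=\rho(1,2,3,4)\,\rho(1,2,4,5)$, the only possibilities are $0$, $1$ and $\infty$. Expand the minor with rows $1,\dots,r+1$ and columns $r+2,\dots,2r+2$. Exchanging an inverted pair in a permutation multiplies the absolute value of its term by a value of $\rho$ on an increasing tuple. If $\bar\rho=\infty$, all other terms are therefore negligible compared with that of the identity permutation. If $\bar\rho=0$, the order-reversing permutation dominates in the same way. In either case the minor is eventually nonzero, contrary to the rank bound. This proves (5).

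In the cases below, Lemma 3.1 is applied to matrices indexed by $2,\dots,m-1$.

*Case 1.* $\bar b<\infty$. The matrix $(d_{jk}/d_{j1})$ has rank at most $r$ and zero diagonal. For $k>j$, its entry is $b(1,j,k)\to\bar b$. For $k<j$, its entry is $b(1,j,m)/b(k,j,m)\to1$. This contradicts Lemma 3.1.

Now let $\bar b=\infty$. For $2\le j,k\le m$, put
$$x_{jk}=\Big(\frac{d_{jk}}{d_{j1}}-1\Big)\frac{d_{1j}}{d_{1k}}.$$
The matrix $X=(x_{jk})$ has rank at most $r+1$, and $x_{jj}=-1$. Let $j<k$. Applying (4) to the triples $(1,k,j)$ and $(j,k,1)$ gives, respectively,
$$x_{kj}\ge-1,\qquad x_{jk}x_{kj}=h(1,j,k)\le1. \tag{6}$$
Moreover,
$$x_{jk}=\theta(1,j,k)\Big(1-\frac1{b(1,j,k)}\Big),$$
so $x_{jk}$ is eventually positive and tends to $\bar\theta$. For $j<k<l$ we have $\theta(1,j,l)/\theta(1,j,k)=\rho(1,j,k,l)$. Writing $t_j=x_{j,j+1}$ and using (5), we obtain
$$t_j\to\bar\theta,\qquad x_{jk}/t_j\to1\quad(j<k). \tag{7}$$

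*Case 2.* $\bar b=\infty$ and $0<\bar\theta\le\infty$. By (6), the entries of $X$ below the diagonal are bounded. Divide row $j$ by $t_j$. The resulting matrices are bounded. Their entries above the diagonal tend to $1$, and their diagonal entries tend to $-1/\bar\theta\le0$. This contradicts Lemma 3.1.

*Case 3.* $\bar b=\infty$ and $\bar\theta=0$. The matrix $(x_{jk}x_{kj})$ is the entrywise product of $X$ and $X^T$, so its rank is at most $(r+1)^2=s$. Its diagonal entries are $1$. Its other entries tend to $\bar h$, which lies in $[0,1]$ by (6). Lemma 3.1 gives $\bar h=1$.

Now multiply column $j$ of $X$ by $t_j$. For $k>j$, (7) gives
$$x_{kj}t_j=h(1,j,k)\,\frac{t_j}{x_{jk}}\to1.$$
All entries on or above the diagonal tend to $0$. This again contradicts Lemma 3.1. □

The next lemma adapts the necessity part of Theorem 1.1 to our setting.

**Lemma 3.2.** Let $(q,M)$ be range-isotone, and let $S\ne\emptyset$ be the zero set of a point $w\in W(q,M)$. In case (a), assume that the vectors $a_i$, $i\in S$, are linearly independent. Then $M_{SS}$ is nonsingular. If $x^S$ denotes $M_{SS}^{-1}q_S$ extended by zeros, then
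$$x^S\ge0,\qquad w^S:=q-Mx^S\ge0.$$

*Proof:* Take $z\ge0$ with support exactly $S$, and put $p=w-q-Mz\in R(M)$. Then $(w;z)$ is a complementary solution at $\alpha=1$.

In case (a), $M_{SS}$ is the Gram matrix of independent vectors. In case (b), a nonzero $v$ supported in $S$ with $(Mv)_S=0$ would give a second solution $(w+\varepsilon Mv;\,z+\varepsilon v)$ for small $\varepsilon$. Thus $M_{SS}$ is nonsingular.

Define
$$w(\alpha)=\alpha w+(1-\alpha)w^S,\qquad z(\alpha)=\alpha z+(\alpha-1)x^S. \tag{8}$$
Then $w(\alpha)=Mz(\alpha)+q+\alpha p$. For $\alpha$ near $1$, (8) is a complementary solution and $w(\alpha)$ has zero set $S$. It is the only solution, since the $w$-part is unique and $M_{SS}$ is nonsingular. Isotonicity gives $z+x^S\ge0$. Letting $z\to0$, we get $x^S\ge0$.

Suppose that $w^S$ has a negative coordinate. Then there are $\alpha_0\in(0,1)$ and $j\notin S$ with $w(\alpha_0)\ge0$ and $w_j(\alpha_0)=0$. These do not depend on $z$, so we may choose $z$ large enough that $z(\alpha_0)\ge0$. For $\varepsilon>0$, put
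$$p'=p-(\varepsilon/\alpha_0)M_j.$$
Then $(w(\alpha_0);\,z(\alpha_0)+\varepsilon I_j)$ solves the LCP$(q+\alpha_0p',M)$.

Let $z'(\cdot)$ be an isotone complementary map for $p'$. For small $\varepsilon$, the $w$-part at $\alpha=1$ is close to $w$, hence positive outside $S$. Therefore $z'(1)$ vanishes outside $S$, and so does $z'(\alpha_0)$. In case (b), this contradicts uniqueness at $\alpha_0$.

In case (a), uniqueness of the $w$-part gives $Mz'(\alpha_0)=Mz(\alpha_0)+\varepsilon M_j$. Thus column $j$ of $M$ is a combination of the columns in $S$, and by symmetry the same holds for the rows. The $j$th coordinate is then constant on $\{u\in q+R(M)\mid u_S=0\}$. This contradicts $w_j(1)>0=w_j(\alpha_0)$. □

Let $\kappa_r$ be the least number of lines through the origin of $\mathbb R^r$ such that every nonzero vector makes an angle less than $22.5^\circ$ with one of them.

**Theorem 3.2.** Let $(q,M)$ be range-isotone, with $M$ of rank $r$. The size of any family of pairwise adjacent facets of $W(q,M)$ is bounded by a number depending only on $r$. In case (a), it is at most $3^{\kappa_r}$. Moreover, $\kappa_4\le60$.

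*Proof:* We first identify the facets with indices.

In case (a), redundant inequalities of $Y$ may be deleted one at a time. Indeed, if inequality $k$ is redundant, then $a_k=\sum_{i\ne k}c_ia_i$ with $c\ge0$ and $\sum c_iq_i\le q_k$. Whenever inequality $k$ is tight, so is each inequality with $c_i>0$. Replacing $z_i$ by $z_i+c_iz_k$ and dropping $z_k$ therefore preserves complementarity and isotonicity. Neither $Y$ nor $r$ changes.

In case (b), Lemma 3.2 shows that the rows of $M$ indexed by any zero set are independent.

In both cases, then, the given facets correspond to a set $J$ of indices. Each subset of $J$ with one or two elements is a zero set to which Lemma 3.2 applies. We abbreviate the resulting vectors as $x^i,w^i,x^{ij},w^{ij}$.

*The general bound.* For $i,k\in J$, put $d_{ik}=w^i_k/q_k$. This matrix is nonnegative and has zero diagonal. Its rank is at most $r+1$, since $w^i\in q+R(M)$.

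Let $i\ne j$. The vectors $x^i$ and $x^j$ are positive multiples of $I_i$ and $I_j$. The entries $d_{ij}$ and $d_{ji}$ cannot both vanish, for then $x^i$ and $x^j$ would both solve the nonsingular system defining $x^{ij}$.

Write $x^{ij}=\lambda x^i+\mu x^j$, where $\lambda,\mu\ge0$ are not both zero, and put $\sigma=\lambda+\mu-1$. Then $w^{ij}=\lambda w^i+\mu w^j-\sigma q$. Hence
$$\lambda d_{ik}+\mu d_{jk}\ge\sigma\quad(k\in J),\qquad \lambda d_{ij}=\mu d_{ji}=\sigma.$$
If $d_{ij}$ and $d_{ji}$ are both positive, then $\sigma>0$, and division by $\sigma$ gives (4).

Color each pair $i<j$ according to whether both entries are positive, only $d_{ij}$ is, or only $d_{ji}$ is. A monochromatic set of the first color has at most $N(r+1)$ elements, by Theorem 3.1. A monochromatic set of size $t$ of another color gives a strictly triangular matrix of rank $t-1$, so $t\le r+2$. Theorem 2.1 now bounds $|J|$.

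*The bound in case (a).* Put $v_i=a_i/q_i$. A relative interior point $y$ of facet $i$ of $Y$ satisfies $v_i^Ty=1>v_k^Ty$ for $k\ne i$. Thus no three of the $v_i$ are collinear.

The vector $y=A^Tx^{ij}$ is a nonnegative combination of $v_i$ and $v_j$, and $v_i^Ty=v_j^Ty=1\ge v_k^Ty$. It follows that $m_{ij}=y/\|y\|^2$ is the foot of the origin on the line through $v_i$ and $v_j$, and that
$$m_{ij}=v_i+\tau_{ij}(v_j-v_i),\qquad \tau_{ij}\ge0,\qquad \tau_{ij}+\tau_{ji}=1,\qquad m_{ij}^T(v_k-m_{ij})\le0.$$
The last inequality, applied to all three sides, shows that the foot of the origin on the plane of $v_i,v_j,v_k$ lies in their triangle.

Write this foot as $v_i+o$, where $o=\lambda u+\mu v$, $u=v_k-v_i$, $v=v_j-v_i$, and $0\le\lambda,\mu\le1$. Then $o^Tu=\tau_{ik}\|u\|^2\ge0$ and $o^Tv=\tau_{ij}\|v\|^2$. Suppose that the angle $\varphi$ between $u$ and $v$ exceeds $135^\circ$. The first relation gives $\lambda\ge\mu|u^Tv|/\|u\|^2$, and the second then gives
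$$\tau_{ij}=\mu-\lambda\frac{|u^Tv|}{\|v\|^2}\le\mu\sin^2\varphi<\tfrac12. \tag{9}$$

Choose open circular cones $C_1,\dots,C_{\kappa_r}$ of half-angle $22.5^\circ$ which, with their negatives, cover all nonzero vectors. There is no chain $v_k,v_i,v_j,v_l$ whose successive differences lie in one cone. For such a chain, (9) would give both $\tau_{ij}<\frac12$ and $\tau_{ji}<\frac12$.

We finish with the labeling argument customary in problems on large angles; compare [8]. For each point and each cone, record the number of points in a longest chain for that cone ending at that point. This number is $1$, $2$ or $3$. Distinct points have different records, because their difference lies in some $\pm C_t$. Hence $|J|\le3^{\kappa_r}$.

For $r=4$, take the 60 lines through the vertices of a regular 600-cell inscribed in the unit sphere. Each facet has four vertices at mutual angles of $36^\circ$, so its distance from the origin is $\delta=\frac12\sqrt{1+3\cos36^\circ}$. Every unit vector thus has inner product at least $\delta$ with some vertex. Since $\delta^2>0.856>\cos^222.5^\circ$, we get $\kappa_4\le60$. □

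Inequality (4) also arises from antiprisms.

**Theorem 3.3.** If an $r$-polytope $P$, $r\ge2$, has an antiprism, then any set of pairwise adjacent vertices of $P$ has at most $N(r+1)$ elements.

*Proof:* Let $Q\subset\mathbb R^{r+1}$ be an antiprism and let $J$ be such a set. For each face $F$ of $P$, choose an affine function $g_F$ that is nonnegative on $Q$ and vanishes there exactly on the facet $Q[F,F]$.

For $k\in J$, let $u_k$ be the vertex $Q[k,P]$. By (3), $g_F(u_k)=0$ iff $k\in F$. Hence the matrix
$$d_{ik}=\frac{g_i(u_k)}{g_\emptyset(u_k)}\qquad(i,k\in J)$$
has zero diagonal and positive off-diagonal entries. Its rank is at most $r+1$, since all the $u_k$ lie in the $r$-dimensional facet $Q[P,P]$.

Let $e$ be the edge joining $i,j\in J$. The four functions $g_\emptyset,g_i,g_j,g_e$ vanish on $Q[\emptyset,e]$, which has dimension $r-2$. The affine functions vanishing on that face form a space of dimension three. So there is a nontrivial relation
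$$\lambda g_i+\mu g_j=\sigma g_\emptyset+\eta g_e. \tag{10}$$

Evaluation at $u_j$ and $u_i$ gives $\lambda d_{ij}=\mu d_{ji}=\sigma$. If $\sigma=0$, all four coefficients vanish. We may thus take $\sigma=1$, $\lambda=1/d_{ij}$ and $\mu=1/d_{ji}$.

Choose a facet $G$ of $P$ containing $i$ but not $j$. At the vertex $Q[\emptyset,G]$, the functions $g_\emptyset$ and $g_i$ vanish, while $g_j$ and $g_e$ are positive. Hence $\eta>0$. Evaluating (10) at $u_k$ and dividing by $g_\emptyset(u_k)$ now gives (4). Theorem 3.1 completes the proof. □

The last lemma supplies isotone examples. The nesting of faces in its proof is the property studied in [10], and the statement on polars is known for perfectly centered polytopes [1,9].

**Lemma 3.3.** Let $Y=\{y\mid Ay\le q\}$, $q>0$, be a centered polytope. Then $(q,AA^T)$ is range-isotone, and the polar of $Y$ is centered.

*Proof:* We first show that $y_F$ lies in the outer normal cone of $F$, that is,
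$$y_F^T(y-y_F)\le0\qquad(y\in Y). \tag{11}$$
Use induction on the dimension, allowing the origin to be any point of the polytope. The claim is clear if $F=Y$ or $F$ is a facet. Otherwise, let $G$ be a facet containing $F$. The faces of $G$ have the same feet with respect to $y_G$ as with respect to the origin. For $y\in G$, induction gives $(y_F-y_G)^T(y-y_F)\le0$, while $y_G^T(y-y_F)=0$. So (11) holds on every facet containing $F$. These facets generate the tangent cone of $Y$ along $F$, and (11) follows.

For a nonempty proper face $F$, (11) shows that $y_F/\|y_F\|^2$ belongs to the conjugate face of the polar. It also lies in the linear span of $F$, so it is the foot of that face. Thus the polar is centered.

Now let $y(\alpha)$ be the point of $Y$ nearest to $\alpha\ell$. Divide $[0,\infty)$ into finitely many intervals, inside each of which $y(\alpha)$ stays in the relative interior of one face $F$. On such an interval,
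$$y(\alpha)=y_F+\alpha\Pi_F\ell,$$
where $\Pi_F$ is the orthogonal projection onto the direction space of $F$.

If $\alpha_0>0$ is the left endpoint and $\alpha$ is inside the interval, then
$$y(\alpha_0)=\frac{\alpha_0}{\alpha}\,y(\alpha)+\Big(1-\frac{\alpha_0}{\alpha}\Big)y_F$$
lies in the relative interior of $F$. By continuity it also lies in the preceding face. The successive faces therefore decrease, and an inequality that becomes tight remains tight.

On each interval, the derivative of $\alpha\ell-y(\alpha)$ is the constant vector
$$\ell-\Pi_F\ell=\frac{(\alpha\ell-y(\alpha))+y_F}{\alpha}.$$
By (11), it lies in the normal cone of $F$. Write it as $A^T\zeta$, where $\zeta\ge0$ is supported on the inequalities tight on $F$. Integrating these vectors $\zeta$ from $z(0)=0$ gives, by (2), an isotone complementary map. □

**Theorem 3.4.**

(i) For $1\le r\le3$, every $r$-polytope is combinatorially equivalent to the yield polyhedron of a range-isotone pair with $M$ symmetric positive semidefinite.

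(ii) For each $r\ge4$ there is a number $n(r)$ such that every neighborly $r$-polytope $P$ with more than $n(r)$ vertices has the following properties:

- $P^*$ is not combinatorially equivalent to the yield polyhedron of any range-isotone pair;
- neither $P$ nor $P^*$ has a centered realization;
- neither $P$ nor $P^*$ has an antiprism.

In particular, (ii) applies to the cyclic polytopes, which are simplicial and have simple duals.

*Proof:* (i) By Lemma 3.3, it suffices to find a centered realization. For $r\le2$, use a segment or a regular polygon. For $r=3$, use Theorem 2.2. There the origin is interior, the foot of an edge is its point of contact, and the foot of a facet is the center of its inscribed circle.

(ii) The facets of $P^*$ are pairwise adjacent, so the first assertion follows from Theorem 3.2. The second follows from the first and Lemma 3.3. The third follows from Theorem 3.3. The last sentence is Theorem 2.3. □

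## 4. Conclusion

Once $q=0$ is excluded, singular matrices allow range-isotone pairs with every type of yield polytope up to rank three. From rank four on, the face lattice alone can force local unloading. For example, let $q=(1,\dots,1)^T$ and $\phi_i=2\pi i/n$, with $n\ge5$, and compare
$$M_{ij}=\cos(\phi_i-\phi_j),\qquad M'_{ij}=\cos(\phi_i-\phi_j)+\cos2(\phi_i-\phi_j).$$
The first matrix has rank two. Its yield polytope is a regular polygon, and the pair is range-isotone for every $n$. The second has rank four, and its yield polytope is dual to a cyclic polytope. If $n>3^{60}$, no symmetric positive semidefinite data with that face lattice are range-isotone. If $n$ is sufficiently large, no data satisfying (b) are range-isotone either.

The obstruction lies in mutual adjacency, not in the number of adjacent pairs. The product of two regular $n$-gons is a centered 4-polytope in which each of $n$ facets is adjacent to each of $n$ others.

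Some admissibility assumption is needed. For any polytope $\{y\mid Ay\le q\}$ with $q>0$, take $M=\begin{bmatrix}0&A\\0&0\end{bmatrix}$ and extend $q$ by ones. The yield polyhedron is the given polytope. Solutions cease to exist when the load ray leaves it, and until then $z=0$ is an isotone map.

We have not characterized the polytopes that do occur for $r\ge4$, nor found the smallest cyclic 4-polytope without an antiprism. The growth of $N(r)$ is also undetermined. The matrix of Hamming distances on $\{0,1\}^r$ shows that $N(r+1)\ge2^r$, and it would be interesting to know whether an exponential upper bound holds without symmetry.
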